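# How Long Does a Nonce Pool Last? Lifetimes of Parameterised Dolev–Yao Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol that takes its nonces from pools of $k$ values may keep its secrets only for a limited number of sessions. We define its **lifetime** $N(k)$ as the number of sessions per role at which an attack exists with probability at least $1/2$, when nonces are drawn uniformly and independently. We ask which functions are lifetimes. We consider finite roles without disequality tests, and a well-typed Dolev–Yao intruder who cannot guess pool values.

The answer changes at the pool size. A finite lifetime is either asymptotic to a constant times $k^{1-1/r}$, for an integer $r\ge1$, or it is $\Omega(k)$. In the second case it is, up to constant factors, monotone and subject to a doubling bound. Conversely, every time-constructible function that is $\Omega(k)$ and has these two properties is a lifetime, up to constant factors. With at most $d$ nonces per session, the possible growth exponents are exactly the numbers $1-1/r$ and the limit-computable reals in $[1,d)$. With two nonces, the exponent need not exist. If nonces are instead reused cyclically, the size of the smallest attack, when there is one, is eventually affine in $k$.

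## 1 Introduction

**Context and motivation: a finite supply of nonces.** Boureanu, Ramanujam and Swain [1] study Dolev–Yao secrecy [2] when all instances of a role share a fixed budget of nonces. Such a budget models rotated keys or cached challenges. Their systems have two independent parameters, the budget $k$ and the number $n$ of role instances. They ask whether a secret leaks for some $n$.

**From whether to when.** Without disequality tests, the answer to that question does not depend on $k$: enough sessions will reproduce any pattern of reuse. A larger pool can only postpone an attack. This suggests a **natural question**: *by how much can a larger pool postpone an attack, and which rates are possible?*

The familiar rate is the birthday bound $\sqrt k$. More generally, an attack that needs $r$ equal nonces appears after about $k^{1-1/r}$ sessions. However, a protocol may have infinitely many minimal attacks, and the first one to appear may change with $k$. The lifetime therefore cannot, in general, be read off a single attack.

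**Our model.** Nonces are assigned in the initial state, as in [1]. We consider two allocations:

- **Canonical allocation.** Sessions go through the pool cyclically. This is the allocation of [1].
- **Random allocation.** Every nonce is an independent uniform draw from its pool.

Once the nonces are assigned, the intruder is the usual well-typed symbolic one.

**Summary of comparisons.** Table 1 lists the outcomes for protocols that leak under some pattern of reuse.

| Allocation | Nonces per session | Sessions per role until an attack |
|---|---|---|
| Canonical | any number | exactly $(\rho-1)k+b$ for large $k$, with integers $\rho,b\ge1$ |
| Random | at most one | $\Theta(k^{1-1/r})$ |
| Random | at most $d$ | exponent, if it exists, is $1-1/r$ or a limit-computable real in $[1,d)$; all occur |
| Random | any number | $\Theta(k^{1-1/r})$, or regular and $\Omega(k)$; all constructible such orders occur |

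*Table 1. Possible lifetimes. "Regular" and "constructible" are defined in Section 3.*

**Contribution.** Our main results classify the constructible orders of growth of lifetimes (Theorem 10.1) and their exponents (Theorem 10.2). For instance, no protocol has lifetime of order $k^{0.6}$ or $k/\log k$. Yet two nonces per session suffice for $k\log k$ and for $k^{\sqrt2}$. Under stronger smoothness and growth assumptions, a lifetime can be prescribed exactly for all large $k$ (Theorem 9.6). Our analysis of the canonical allocation also corrects the cut-off stated in [1].

## 2 Related Work

### 2.1 Bounded Freshness and Nonce Reuse

For bounded messages, Durgin, Lincoln, Mitchell and Scedrov [3] show that secrecy is decidable with boundedly many nonces and undecidable with unboundedly many. Further complexity results appear in [4]. We borrow from [3] the device of making roles perform computation steps under a private key, with nonces serving as pointers. That device relies on freshness. We need it to work when every nonce is reused many times.

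Cortier, Dallon and Delaune [5] bound the number of sessions in an attack, for a class of protocols with fresh nonces. Nonce misuse in concrete protocols is analysed symbolically in [6, 7], and the logic of [8] derives concrete security bounds for a given protocol. We know of no earlier classification of the rates at which attacks can appear.

### 2.2 Thresholds in Random Structures

The rate $k^{1-1/r}$ for $r$-fold collisions is classical [9]. Section 8 adapts the analysis of tree components by Erdős and Rényi [10], which also underlies logical limit laws for very sparse random graphs [11, 12].

Shelah and Spencer [11] obtain irregular asymptotic behaviour by encoding arithmetic in random graphs. Their sentences can use negation, whereas attacks survive both adding sessions and identifying nonces. Our construction works under these two constraints. Its way of preventing equivocation is inspired by quorum systems [13].

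Sections 3–5 give the preliminaries, the model and two examples. Section 6 orders initial states, and Section 7 treats the canonical allocation. Section 8 restricts the possible lifetimes, Section 9 constructs protocols, and Section 10 combines the two. Section 11 discusses limitations.

## 3 Preliminaries

### 3.1 Terms and Dolev–Yao Deduction

Atoms have sort *name*, *nonce* or *key*. Terms are built by pairing, hashing, and symmetric and public-key encryption. We write $T\vdash t$ for standard Dolev–Yao derivability. For a distinguished key $K$, we abbreviate $\mathsf{enc}_s(\langle t_1,\dots,t_m\rangle,K)$ to $[t_1,\dots,t_m]$.

We use two standard facts, both proved by induction on derivations.

- **(DY1)** If $\phi$ maps nonces to nonces and fixes all other atoms, then $T\vdash t$ implies $\phi(T)\vdash\phi(t)$.
- **(DY2)** Suppose that $T$ consists of tuples of atoms and of unnested ciphertexts $[\cdots]$, and that $K$ occurs only as the encryption key. Then $K$ is not derivable, and every derivable ciphertext under $K$ occurs in $T$.

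### 3.2 Probabilistic and Combinatorial Tools

"With high probability" means with probability tending to $1$ as $k\to\infty$. Implicit constants may depend on the protocol. We write $(z)_j=z(z-1)\cdots(z-j+1)$.

- **Factorial moments [14].** Let $Z_1,\dots,Z_m$ take values in $\mathbb N$. If $\mathbb E\prod_i(Z_i)_{j_i}\to\prod_i\lambda_i^{j_i}$ for all fixed $j_i\ge0$, then the $Z_i$ converge jointly to independent Poisson variables with means $\lambda_i$.
- **Chernoff bound [14].** A binomial variable $Y$ satisfies $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$.
- **Dickson's lemma [15].** Every subset of $\mathbb N^m$ has finitely many minimal elements.
- **Kővári–Sós–Turán theorem [16].** For all $a,t\ge1$ there is $C$ with the following property. In a bipartite graph with $k$ vertices on each side and at least $Ck^{2-1/a}$ edges, some $a$ left vertices have $t$ common neighbours.

### 3.3 Growth Rates

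Let $f$ map positive integers to positive integers. It is **constructible** if a deterministic multitape Turing machine computes $f(k)$ from $k$, both in binary, in $O(k+f(k))$ steps.

For a real $D\ge1$, the function $f$ is **$D$-regular** if there is $c\ge1$ such that

$$f(k)/c\;\le\;f(k')\;\le\;c\,(k'/k)^D f(k)\qquad\text{for all }k\le k'.\tag{1}$$

It is **regular** if it is $D$-regular for some $D$.

A real is **limit-computable** if it is the limit of a computable sequence of rationals.

## 4 Protocol Model & Lifetimes

**Protocols.** A protocol has finitely many constants and $R$ roles. A role is a finite sequence of sends and receives of terms over constants, variables and the role's own *parameters*. A variable ranges over atoms of its sort and first occurs in a receive. Parameters stand for the nonces that the role generates.

The **width** of a protocol is the largest number of parameters in a role. Throughout, $d\ge1$ is an upper bound on the width.

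Some constants and parameters are declared secret. The intruder starts with a finite set of terms over the constants, from which no secret is derivable.

**Pools.** Each parameter is attached to a *pool*, which is an infinite sequence of nonce atoms. Pools are disjoint from each other and from the constants. The position of an atom in its pool is its *index*. A budget of $k$ permits the indices $1,\dots,k$.

Parameters may share a pool. Unless stated otherwise, our results hold with one pool per role, and equally with *separate pools*, meaning one per parameter.

**Initial states and runs.** A *session* is a role together with an atom from the appropriate pool for each parameter. These atoms are its *draws*. An *initial state* is a finite family of sessions. It is *fresh* if all its draws are distinct.

A *run* chooses one well-typed substitution per session and interleaves prefixes of the sessions. Every received term must be derivable from the intruder's initial knowledge and the terms sent earlier.

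An initial state is **leaky** if, in some run, the intruder derives a secret constant or the draw of a secret parameter. This is decidable, because variables can only be bound to constants and draws. A protocol is **breakable** if it has a leaky initial state.

**Definition 4.1 (Lifetimes).** Let $G(n,k)$ be the random initial state with $n$ sessions per role, in which the indices of all draws are independent and uniform in $\{1,\dots,k\}$. Let $p(n,k)$ be the probability that it is leaky. The **lifetime** is

$$N(k)=\min\{n: p(n,k)\ge1/2\}.$$

Its **exponent** is $\lim_{k\to\infty}\log N(k)/\log k$, when this limit exists.

In the *canonical* state with $n$ sessions per role, all draws of the $i$-th session of each role have index $1+((i-1)\bmod k)$. We write $M(k)$ for the least $n$ that makes this state leaky.

## 5 Two Examples

In both examples, $K$ and $s$ are private keys, and $s$ is the secret.

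### 5.1 Example 1: Collecting Endorsements

Fix $r,b\ge1$ and distinct public names $c_{ij}$, for $i\le r$ and $j\le b$. There are two roles.

- $A$, with parameter $\nu$: receive a name $z$; send $\nu$ and $[\nu,z]$.
- $B$: receive $[y_j,c_{ij}]$ for all $i,j$; send $s$.

Each $A$-session endorses a single name. Suppose that there is a $B$-session and that no nonce is held by more than $r$ sessions. By (DY2), the state is leaky exactly when at least $b$ nonces are each held by $r$ sessions. Hence $M(k)=(r-1)k+b$ for $k\ge b$.

For $b=1$, any state with a $B$-session is leaky exactly when some $r$ sessions share a nonce. Theorem 8.2 will give $N(k)=\Theta(k^{1-1/r})$.

### 5.2 Example 2: Outliving the Pool

Take $b=1$, and replace $\nu$ and $y_1$ by $d$-tuples. A tuple behaves as one draw from $k^d$ values, so $N(k)=\Theta(k^{d(1-1/r)})$. A lifetime can thus exceed the pool size. These examples might suggest that every lifetime is a rational power of $k$. Section 9 shows otherwise.

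## 6 Maps & Orders on Initial States

Write $G\preceq G'$ if there are

- an injective, role-preserving map from the sessions of $G$ to those of $G'$, and
- a pool-preserving map $\phi$ on pool atoms that takes the draws of each session, parameter by parameter, to the draws of its image.

Atoms may be merged, but sessions may not.

**Lemma 6.1 (Simulation).** *If $G$ is leaky and $G\preceq G'$, then $G'$ is leaky.*

*Proof.* Apply $\phi$ to a leaky run, and let each session's image perform its actions. By injectivity, each session of $G'$ executes at most one prefix under one substitution. By (DY1), every receive remains enabled and the image of the leaked atom is derivable. That image is again a secret constant or the draw of a secret parameter. ∎

In particular, $p(n,k)$ is nondecreasing in $n$.

**Lemma 6.2 (Regularity).** *The lifetime of a breakable protocol is finite and $d$-regular.*

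*Proof.* Every initial state lies below $G(n,1)$ for some $n$, so $N(1)$ is finite. We claim that, whenever $k\le k'$ and $N(k)$ is finite,

$$N(k')\le 8R\,(k'/k)^dN(k).\tag{2}$$

For each role, draw an infinite sequence of sessions with budget $k'$. Call a session *good* if all its indices are at most $k$. This has probability at least $(k/k')^d$.

The first $2N(k)$ good sessions of each role form two independent copies of $G(N(k),k)$. Together they are leaky with probability at least $3/4$. By Markov's inequality, a given role needs more than $8R(k'/k)^dN(k)$ sessions to supply them with probability at most $1/(4R)$. A union bound proves (2), and finiteness follows by taking $k=1$.

For the other inequality in (1), choose a multiple $k''$ of $k$ with $k'\le k''\le2k'$. Reducing indices modulo $k$ turns $G(n,k'')$ into $G(n,k)$ and preserves leakiness. Hence $N(k)\le N(k'')\le2^{d+3}R\,N(k')$. ∎

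## 7 Canonical Reuse Gives Affine Cut-offs

**Theorem 7.1.** *For every breakable protocol there are integers $\rho,b\ge1$ such that $M(k)=(\rho-1)k+b$ for all large $k$. Every such pair occurs.*

*Proof.* Let $B_q=G(q,1)$, and use sums for unions of copies on disjoint atoms. For $0\le i\le k$, the canonical state with $qk+i$ sessions per role is $iB_{q+1}+(k-i)B_q$.

Let $\rho$ be least such that some multiple of $B_\rho$ is leaky. Let $b$ be least such that $bB_\rho+jB_{\rho-1}$ is leaky for some $j$, and fix such a $j$. Both $\rho$ and $b$ are positive.

For $k\ge b+j$, the canonical state with $(\rho-1)k+b$ sessions per role is leaky by Lemma 6.1. With one session fewer per role it is not, by minimality of $b$. Example 1 realises every pair. ∎

*Remark on the cut-off of [1].* That paper states that $k$ agents per role suffice to witness any leak. Example 1 with $r\ge2$ shows that this cannot hold as stated, and the first example of [1] itself counts $k+1$ agents. The difficulty is in the downward simulation. One representative cannot replay two agents that hold the same nonce but receive different messages. Decidability for bounded nonces and messages [3] is unaffected.

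## 8 Below the Pool Size, Only Birthday Rates Occur

### 8.1 Collision Forests

The *collision graph* of an initial state is a bipartite multigraph on its sessions and drawn atoms. Each draw contributes an edge, labelled by its parameter. We call the state a *forest* if this multigraph is acyclic, and a *tree* if it is also connected. Parallel edges count as a cycle. Isomorphisms preserve roles and labels.

The **rank** of a protocol is the least $r$ such that some leaky forest has at most $r$ sessions in each component. It is infinite if no forest is leaky.

**Lemma 8.1 (Sparse states).** *The following hold in $G(n,k)$.*

1. *There is a cycle with probability at most $2Rd^2n/k$.*
2. *For fixed $r$, some component has more than $r$ sessions with probability $O(n^{r+1}/k^r)$.*
3. *Let $n\to\infty$ with $n=o(k)$. For a tree $T$ with $m$ sessions, let $Z_T$ count the components isomorphic to $T$, and put $\lambda_T=n^mk^{1-m}/|\mathrm{Aut}\,T|$. For finitely many fixed non-isomorphic trees and fixed $j_T\ge0$,*
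$$\mathbb E\prod_T(Z_T)_{j_T}\sim\prod_T\lambda_T^{j_T}.$$

*Proof.* (1) A cycle through $\ell$ sessions selects two parameters in each, and imposes $\ell$ equalities on disjoint pairs of draws. The expected number of cycles is therefore at most $\sum_{\ell\ge1}(Rd^2n/k)^\ell$. This gives the claim when $Rd^2n/k\le1/2$, and otherwise the claim is trivial.

(2) Such a component contains a sequence of $r+1$ sessions in which each, after the first, shares an atom with an earlier one. There are $O(n^{r+1})$ sequences. Each has this property with probability $O(k^{-r})$.

(3) Let $F$ be the disjoint union of $j_T$ copies of each $T$. Say it has $m'$ sessions, $v$ atoms and $j$ components, and hence $m'+v-j$ edges. There are $(1+o(1))n^{m'}k^v$ injective placements of $F$ that respect roles and pools.

Each placement is realised with probability $k^{j-m'-v}$. The remaining sessions avoid its atoms with probability $1-O(n/k)$. Finally, each ordered choice of components corresponds to $\prod_T|\mathrm{Aut}\,T|^{j_T}$ placements. ∎

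By (3) and Chebyshev's inequality, $\lambda_T\to\infty$ implies that $Z_T\to\infty$ in probability.

### 8.2 The Rank Determines the Rate

**Theorem 8.2 (Gap theorem).** *Let a breakable protocol have rank $r$.*

1. *If $r=1$, then $N(k)$ is eventually constant.*
2. *If $2\le r<\infty$, then $p(\lfloor\tau k^{1-1/r}\rfloor,k)\to\Phi(\tau)$ for every $\tau>0$, where $\Phi$ is continuous and strictly increases from $0$ to $1$. Consequently $N(k)\sim\Phi^{-1}(1/2)\,k^{1-1/r}$.*
3. *If $r=\infty$, then $N(k)\ge k/(4Rd^2)$ for every $k$.*

*Proof.* (1) Rank one means that some fresh state is leaky. Let $n_0$ be least such that the fresh state with $n_0$ sessions per role is leaky. For fixed $n$, the state $G(n,k)$ is fresh with high probability. Thus $N(k)=n_0$ for large $k$.

(2) *Step 1: a finite basis.* Let $\mathcal T$ be the finite set of isomorphism types of trees with $r$ sessions. Define $U\subseteq\mathbb N^{\mathcal T}$ as follows. A vector $z$ belongs to $U$ if some leaky forest has exactly $z_T$ components of each type $T\in\mathcal T$, and all its other components have fewer than $r$ sessions.

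By the definition of rank, $U$ is nonempty and omits $0$. By Lemma 6.1 it is upward closed. By Dickson's lemma it has finitely many minimal elements. Fix a witnessing forest for each, and let $J$ bound their numbers of components.

*Step 2: reduction to tree counts.* Put $n=\lfloor\tau k^{1-1/r}\rfloor$. A tree with $m$ sessions has $\lambda_T=\Theta(k^{1-m/r})$. By Lemma 8.1, with high probability $G(n,k)$ is a forest, has no component with more than $r$ sessions, and has at least $J$ components of every tree type with fewer than $r$ sessions.

On this event, $G(n,k)$ is leaky if and only if $Z=(Z_T)_{T\in\mathcal T}$ lies in $U$. Indeed, if it is leaky, then it is itself a witness for $Z$. If $Z\in U$, then it contains a copy of one of the fixed witnesses.

*Step 3: the limit.* By factorial moments, $Z$ converges to a vector $Z^\tau$ of independent Poisson variables with means $\tau^r/|\mathrm{Aut}\,T|$. So the limit is $\Phi(\tau)=\Pr[Z^\tau\in U]$, which is continuous. It tends to $0$ as $\tau\to0$ because $0\notin U$. It tends to $1$ as $\tau\to\infty$ because $U$ is nonempty and upward closed.

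For $\tau'>\tau$, write $Z^{\tau'}=Z^\tau+Z'$ with $Z'$ an independent Poisson vector. With positive probability $Z^\tau=0$ and $Z'\in U$, so $\Phi(\tau')>\Phi(\tau)$. The asymptotics of $N$ follow from monotonicity in $n$.

(3) Every leaky state contains a cycle, so Lemma 8.1(1) applies. ∎

For a single nonce, the two allocations are governed by the same two integers.

**Corollary 8.3.** *Suppose a breakable protocol has just one parameter in all, and $M(k)=(r-1)k+b$ for large $k$, with $r\ge2$. Then its rank is $r$, and*

$$\Phi(\tau)=\Pr[\mathrm{Poisson}(\tau^r/r!)\ge b].$$

*Proof.* Every component is a star or an isolated session. A state therefore embeds in a multiple of $B_q$ if and only if its components have at most $q$ sessions. So the rank is the number $\rho=r$ of Theorem 7.1.

The only tree with $r$ sessions is a star, with $r!$ automorphisms. A forest with $z$ such stars and otherwise smaller components embeds in $zB_r+jB_{r-1}$ for some $j$, and the latter is itself such a forest. Hence $U=\{z:z\ge b\}$. ∎

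### 8.3 A Strict Upper Bound

**Lemma 8.4.** *For every breakable protocol there is $\delta>0$ with $N(k)=O(k^{d-\delta})$.*

*Proof.* Put $m=N(1)$, $\delta=1/(2mR)$ and $n=\lceil k^{d-\delta}\rceil$. Call a session *diagonal* if all its draws have the same index. A session without parameters counts as diagonal and is given an independent uniform index.

A session is diagonal with probability at least $k^{1-d}$. With high probability, each role thus has at least $n'=\lfloor k^{1-\delta}/2\rfloor$ diagonal sessions. Their indices are independent and uniform.

The first $n'$ of them per role are therefore distributed as $G(n',k)$ for an auxiliary protocol, whose $R$ roles each make one draw from a common pool. In that protocol, the star $T$ with $m$ sessions of each role has $\lambda_T=\Theta(k^{1-\delta mR})\to\infty$.

So, with high probability, some index is shared by $m$ diagonal sessions of every role. They form a copy of the leaky state $G(m,1)$. ∎

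## 9 Actually Realising Lifetimes Above the Pool Size

We now build a protocol from a function $f$. The intruder chooses a number $v$ and enrols $v$ tuples of nonces. To obtain the secret, it must then find $f(v)$ sessions that draw only enrolled values. Taking $v=k$ always works once there are enough sessions, and we show that smaller $v$ is unlikely to help.

The protocol must enforce these counts without comparing nonces for inequality, and while individual nonces are heavily reused. We first construct memory addresses that survive this reuse.

### 9.1 Addresses from Reused Nonces

The protocol will have a role *Vote* with $d$ parameters. An **address scheme** consists of a length $L$ and projections $\pi_1,\dots,\pi_h$. Each projection selects $d$ entries of an $L$-tuple, and every entry is selected by at least one projection.

A **quorum for** an $L$-tuple $u$ is a sequence of $h$ distinct Vote sessions, the $\ell$-th of which has draws $\pi_\ell(u)$. An initial state is **ambiguous** if some $u$ has two quorums with no session in common. A union bound over $u$ and the $2h$ sessions gives

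$$\Pr[G(n,k)\text{ is ambiguous}]\le k^L(n/k^d)^{2h}.$$

The scheme **fits** $f$ if

- **(Q1)** $k^L(f(k)/k^d)^{2h}\to0$, and
- **(Q2)** for some constant $C_1$, any $C_1f(k)$ Vote sessions with indices at most $k$ contain a quorum.

**Lemma 9.1 (Fitting schemes).** *Let $f$ be $D$-regular. Some scheme fits $f$ in each of the following cases:*

*(i) $d>2D$;*

*(ii) $d\ge2$ and, for some integer $a\ge1$, both $f(k)=\Omega(k^{d-1/a})$ and $D<d-1/(2a)$.*

*Proof.* By (1), $f(k)=O(k^D)$. So (Q1) holds whenever $L<2h(d-D)$.

(i) Take $L=d$, $h=1$, and the identity projection. Every Vote session is then a quorum.

(ii) For an integer $t$, write addresses as

$$u=(z_1,\dots,z_{d-2},\,x_1,\dots,x_a,\,y_1,\dots,y_t),$$

and take the $h=at$ projections $(z_1,\dots,z_{d-2},x_i,y_j)$. Since $2a(d-D)>1$, we can choose $t$ so that $L=d-2+a+t<2at(d-D)$. This gives (Q1).

Let $C$ be the Kővári–Sós–Turán constant for $a,t$. Among any $hCk^{d-1/a}$ or more Vote sessions, at least $hCk^{2-1/a}$ agree on their first $d-2$ draws.

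If $h$ of these agree on all draws, they form a quorum in which all $x_i$ coincide and all $y_j$ coincide. Otherwise their last two draws give at least $Ck^{2-1/a}$ distinct edges of a bipartite graph, and the theorem provides a quorum. Since $f(k)=\Omega(k^{d-1/a})$, (Q2) follows. ∎

### 9.2 A Counting Machine

Consider nondeterministic finite-state machines with stacks numbered from $1$, all initially empty. A transition pushes a given symbol, pops a given symbol, or carries one of the labels *enrol* and *test*. The last two kinds leave these stacks unchanged.

**Lemma 9.2.** *Let $f$ be constructible, with $f(v)\ge v$ for all $v$. There are a constant $C_0$ and a machine with exactly one test transition such that:*

1. *in every accepting computation, the enrol and test steps consist of $v$ enrols followed by $f(v)$ tests, for some $v\ge1$;*
2. *every $v\ge1$ arises from an accepting computation of length at most $C_0f(v)$.*

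*Proof.* Two stacks with bottom markers simulate a tape with constant overhead. The machine first loops a nondeterministically chosen positive number $v$ of times, each time enrolling and incrementing a binary counter. It then computes $f(v)$. Finally it counts $f(v)$ down to zero, taking its test transition once per decrement. Counting up to or down from $m$ in binary takes $O(m)$ steps in total. ∎

### 9.3 The Protocol

Fix such a machine and a scheme that fits $f$. The keys $K$ and $s$ are private, and $s$ is the only secret. All other constants are public. They include tags, control states, stack symbols and the numerals $1,\dots,h$. These constants, and all variables, have sort nonce.

The letters $u,u',w,w_i$ denote $L$-tuples, and $\bar x$ denotes a $d$-tuple. The null address $\bot$ is an $L$-tuple of constants. For a stack symbol $\gamma$, let $\bar\gamma$ be the $d$-tuple $(\gamma,\dots,\gamma)$.

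The vector $\vec w=(w_0,w_1,\dots)$ holds one address per stack, together with an address $w_0$ for the list of enrolled tuples. A list cell with address $u$, content $\bar x$ and successor $w$ is represented by $h$ ciphertexts:

$$\mathrm{Cell}(u,\bar x,w)=\big\langle\,[\mathsf{vote},\pi_\ell(u),\ell,\bar x,w]\;:\;\ell=1,\dots,h\,\big\rangle.$$

The protocol $\mathcal P_f$ has the following four roles.

- **Vote**, with parameters $\bar\nu=(\nu_1,\dots,\nu_d)$: send $\bar\nu$; receive $z,\bar x,w$; send $[\mathsf{vote},\bar\nu,z,\bar x,w]$.
- **Start**: send $[\mathsf{cfg},q_{\mathrm{init}},\bot,\dots,\bot]$.
- **Scan**: receive $[\mathsf{suf},w,u]$ and $\mathrm{Cell}(u,\bar x,u')$; send $[\mathsf{suf},w,u']$ and $[\mathsf{in}_j,w,x_j]$ for $j=1,\dots,d$.
- **Finish**: receive $[\mathsf{cfg},q_{\mathrm{acc}},\vec w]$; send $s$.

It also has one role for each machine transition from $q$ to $q'$.

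- **Push $\gamma$ on stack $i$**: receive $[\mathsf{cfg},q,\vec w]$ and $\mathrm{Cell}(u,\bar\gamma,w_i)$; send $[\mathsf{cfg},q',\vec w\{w_i:=u\}]$.
- **Pop $\gamma$ from stack $i$**: receive $[\mathsf{cfg},q,\vec w]$ and $\mathrm{Cell}(w_i,\bar\gamma,u)$; send $[\mathsf{cfg},q',\vec w\{w_i:=u\}]$.
- **Enrol**: receive $[\mathsf{cfg},q,\vec w]$ and $\mathrm{Cell}(u,\bar x,w_0)$; send $[\mathsf{cfg},q',\vec w\{w_0:=u\}]$ and $[\mathsf{suf},u,u]$.
- **Test**, with parameters $\bar\mu=(\mu_1,\dots,\mu_d)$: send $\bar\mu$; receive $[\mathsf{cfg},q,\vec w]$ and $[\mathsf{in}_j,w_0,\mu_j]$ for $j=1,\dots,d$; send $[\mathsf{cfg},q',\vec w]$.

Only Vote and Test have parameters, so the width is $d$. Their attachment to pools is immaterial below.

A **heavy $v$-box** is a product $V_1\times\dots\times V_d$, with every $|V_j|\le v$, that contains the draws of at least $f(v)$ Test sessions.

**Lemma 9.3 (Soundness).** *An unambiguous leaky initial state of $\mathcal P_f$ has a heavy $v$-box for some $v\ge1$.*

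*Proof.* Fix a leaky run. No variable has sort key, so (DY2) applies: every received ciphertext was sent earlier by a session.

*Step 1: addresses determine lists.* Write $u\mapsto(\bar x,w)$ if all ciphertexts of $\mathrm{Cell}(u,\bar x,w)$ are sent during the run. Suppose some $u$ had two different images. The two cells would comprise $2h$ distinct ciphertexts. Each Vote session sends at most one ciphertext, so $u$ would have two disjoint quorums.

Thus $\mapsto$ is a partial function. Its domain omits $\bot$, because every entry of an address in the domain is a draw. We may therefore define a partial function inductively by

$$\mathrm{list}(\bot)=\text{the empty list},\qquad \mathrm{list}(u)=\bar x\cdot\mathrm{list}(w)\quad\text{if }u\mapsto(\bar x,w).$$

*Step 2: membership certificates are correct.* Suppose $\mathrm{list}(w)$ is defined. We claim that whenever $[\mathsf{suf},w,u]$ is sent, $\mathrm{list}(u)$ is a suffix of $\mathrm{list}(w)$. This follows by induction along the run: Enrol sends the term only with $u=w$, and Scan removes the first entry of a suffix.

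Consequently, if $[\mathsf{in}_j,w,x]$ is sent, then $x$ is the $j$-th coordinate of an entry of $\mathrm{list}(w)$.

*Step 3: extracting a computation.* Some Finish session sends $s$. Go from it to a session that earlier sent the configuration it received, and continue backwards in this way. Each session receives at most one configuration and sends at most one afterwards. The sending times strictly decrease, so we obtain a chain of *distinct* sessions that begins with Start.

Read this chain forwards. Initially all lists are empty. By Step 1, a Push or Pop has exactly its intended effect on $\mathrm{list}(w_i)$, and an Enrol adds one entry to $\mathrm{list}(w_0)$. So all these lists stay defined, and the chain is an accepting computation.

By Lemma 9.2, the chain contains $v$ Enrol sessions followed by $f(v)$ Test sessions. All these Test sessions use the same $w_0$, whose list has $v$ entries. Let $V_j$ be the set of $j$-th coordinates of those entries. By Step 2, the resulting box is heavy. ∎

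**Lemma 9.4 (Completeness).** *There is a constant $C_2$ with the following property. An initial state of $\mathcal P_f$ with indices at most $k$ is leaky whenever it has $f(k)$ Test sessions and $C_2f(k)$ sessions of every other role.*

*Proof.* Let all Vote sessions and $f(k)$ Test sessions announce their draws. Each coordinate of the Test draws takes at most $k$ values. From the announced atoms, the intruder forms $k$ tuples that cover these values coordinate by coordinate, repeating atoms if necessary.

The intruder follows an accepting computation with $v=k$ and length at most $C_0f(k)$, enrolling these tuples. For each Push or Enrol, it selects a quorum of unused Vote sessions and has them produce the required cell. By (Q2), this is always possible if $C_2\ge C_1+hC_0$. For each Pop, it replays the cell of the matching Push.

After the last Enrol, $k\le f(k)$ Scan sessions produce all the membership certificates. The $f(k)$ tests then succeed, and Finish sends $s$. ∎

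### 9.4 The Lifetime of the Protocol

**Theorem 9.5 (Realisation).** *Let $f$ be constructible, $D$-regular and $\Omega(k)$. If $d$ satisfies (i) or (ii) of Lemma 9.1, then some protocol of width $d$ has lifetime $\Theta(f)$.*

*Proof.* In both cases $D<d$. Choose an integer $A\ge1$ with $A(d-D)\ge d+1$. After multiplying $f$ by an integer, we may assume $f(v)\ge Av$ for all $v$. Take $\mathcal P_f$. Lemma 9.4 gives $N(k)=O(f(k))$.

For the lower bound, let $c$ be as in (1), and put

$$\varepsilon=\frac1{2ce^{d+1}},\qquad n=\lfloor\varepsilon f(k)\rfloor.$$

By (Q1), $G(n,k)$ is unambiguous with high probability. By Lemma 9.3, it remains to exclude heavy boxes.

A heavy $v$-box requires $f(v)\le n<f(k)/c$, so $v<k$ by (1). We may take each side of the box to consist of exactly $v$ of the $k$ available atoms. Put $\xi=v/k$, so that $n\le\varepsilon c\,\xi^{-D}f(v)$. The probability that a heavy $v$-box exists is at most

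$$\binom kv^{d}\binom n{f(v)}\xi^{df(v)}\;\le\;(e/\xi)^{dv}\big(e\varepsilon c\,\xi^{d-D}\big)^{f(v)}\;\le\;(e/\xi)^{dv}\big(e\varepsilon c\,\xi^{d+1}\big)^{v}\;=\;(\xi/2)^v.\tag{3}$$

Summing over $v<k$ gives at most $\sum_{v\ge1}(v/k)2^{-v}=2/k$. Hence $p(n,k)\to0$, and $N(k)>n$ for large $k$. ∎

For smoother functions, the constant factor can be removed. One additional session per role then takes the attack probability from almost zero to one.

**Theorem 9.6 (Exact realisation).** *Let $f$ be constructible and nondecreasing, with $f(k)/(k\ln k)\to\infty$. Suppose $f(k)/k^D$ is nonincreasing for some integer $D\ge1$. Then some protocol of width $9D$ satisfies*

$$p(f(k)-1,k)\to0,\qquad p(f(k),k)=1\ \text{ for all large }k.$$

*In particular, $N(k)=f(k)$ for all large $k$.*

*Proof.* Put $d=9D$. Replace $f(v)$ by $\max(f(v),2dv)$. This changes finitely many values and preserves the hypotheses.

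Build $\mathcal P_f$ with the scheme of Lemma 9.1(i), and include $\lceil C_2\rceil$ copies of every role except Test. The attack of Lemma 9.4 gives $p(f(k),k)=1$.

Lemma 9.3 still applies, with sessions of all copies of Vote counted as Vote sessions. Ambiguity now means that two of them have identical draws. With at most $f(k)$ sessions per role, this has probability $O(f(k)^2/k^d)\to0$.

With $f(k)-1$ sessions per role, a heavy $v$-box must have $v<k$, since $f$ is nondecreasing. We show that such boxes are unlikely even with $n=f(k)$ Test sessions. Put $\xi=v/k$ and $y=\xi^D$, so that $f(v)\ge yn$.

*Case 1: $y\le3/4$.* Here $e\le y^{-4}$ and $e/\xi\le y^{-5}$. The left-hand side of (3) is at most

$$(e/\xi)^{dv}(ey^8)^{f(v)}\le y^{-5dv}\,y^{8dv}=y^{3dv}\le(\xi/2)^v.$$

These terms sum to at most $2/k$.

*Case 2: $y>3/4$.* Fix a box with sides of size $v$, and let $Y$ count the Test sessions outside it. Then $Y$ is binomial, and

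$$\mathbb EY=n(1-y^9)\ge n(1-y)(1+y+y^2)\ge2n(1-y)\ge2n(k-v)/k.$$

If the box is heavy, then $Y\le n(1-y)\le\mathbb EY/2$. By the Chernoff bound, this has probability at most $e^{-n(k-v)/(4k)}$.

There are at most $k^{d(k-v)}$ such boxes. The total contribution is therefore at most $\sum_{j\ge1}(k^de^{-n/(4k)})^j$. This tends to $0$, because $n/(k\ln k)\to\infty$. ∎

For example, take $D=3$. There is a protocol whose lifetime, for all large $k$, is $k^2+1$ when $k$ is prime and $k^2$ otherwise.

## 10 The Classification of Lifetimes

**Theorem 10.1 (Orders of growth).** *Let $f$ be constructible. Some protocol has lifetime $\Theta(f)$ if and only if one of the following holds:*

1. *$f(k)=\Theta(k^{1-1/r})$ for an integer $r\ge1$;*
2. *$f$ is regular and $f(k)=\Omega(k)$.*

*The "only if" direction does not require constructibility.*

*Proof.* Necessity follows from Theorem 8.2 and Lemma 6.2. For sufficiency, Example 1 with $b=1$ has rank $r$, which settles case 1. Theorem 9.5 with $d>2D$ settles case 2. ∎

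For exponents, the classification needs no side condition and holds at every width.

**Theorem 10.2 (Exponents).** *Let $d\ge1$. The exponents of breakable protocols of width at most $d$ form exactly the set*

$$\{1-1/r:\ r=1,2,\dots\}\ \cup\ \{\alpha\in[1,d):\ \alpha\text{ is limit-computable}\}.$$

*Every breakable protocol of width at most one has an exponent. Some breakable protocol of width two has none.*

*Proof. Necessity.* Finite rank $r$ gives exponent $1-1/r$. At width at most one, every state is a forest, so the rank is finite.

If the rank is infinite and the exponent exists, it lies in $[1,d)$ by Theorem 8.2 and Lemma 8.4. Leakiness is decidable, so $p$ and $N$ are computable. Hence the exponent is limit-computable.

*Sufficiency.* Example 1 gives the exponents $1-1/r$. Let $\alpha\in[1,d)$ be limit-computable. Decreasing $d$ if necessary, assume $d=\lfloor\alpha\rfloor+1$. Put $a=\lfloor1/(d-\alpha)\rfloor\ge1$. Since $a\le1/(d-\alpha)<2a$, there is a rational $D$ with

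$$d-1/a\le\alpha<D<d-1/(2a).$$

Take an algorithm that prints rationals converging to $\alpha$. Let $\alpha_i$ be the last rational printed within $i$ steps, or $D$ if there is none, clipped to the interval $[d-1/a,D]$. Then $\alpha_i\to\alpha$, and $\alpha_i$ is computable in time polynomial in $i$. Define

$$f(k)=2^{\lceil\alpha_1+\dots+\alpha_j\rceil},\qquad j=\lceil\log_2k\rceil.$$

This function is nondecreasing and computable in time polynomial in $\log k$, so it is constructible. It satisfies $f(k)\ge k^{d-1/a}\ge k$, and

$$f(k')\le2^{D+1}(k'/k)^Df(k)\qquad\text{for }k\le k'.$$

Theorem 9.5, in case (ii), gives a protocol of width $d$ with lifetime $\Theta(f)$. Its exponent is the limit of the averages $(\alpha_1+\dots+\alpha_j)/j$, which is $\alpha$.

*A protocol without an exponent.* Use the same definition of $f$ with $d=2$, $a=1$ and $D=5/4$. Let $\alpha_i$ be $1$ or $5/4$ according to the parity of $\lfloor\log_2i\rfloor$. The averages have lower limit $13/12$ and upper limit $7/6$, and so does $\log N(k)/\log k$. ∎

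## 11 Scope and Limitations

**Tests and primitives.** The restrictions in Sections 6–8 use the protocol semantics only through Lemma 6.1. They extend to any semantics for which that lemma holds. Disequality tests and replay caches can invalidate it, and are not covered.

**The attacker.** Pool values are unguessable atoms, so we measure the effect of reuse and do not model exhaustive search. Leakiness asks for the existence of a run, which credits the intruder with knowing which draws collide. The protocols we construct send their draws in the clear.

**Effectiveness.** The classification does not give an algorithm for finding a protocol's rate. Rank one means insecurity with fresh nonces, which is undecidable [3].

**What remains open.** Theorem 10.1 does not characterise non-constructible orders of growth. It also lets the width depend on $f$. At a fixed width we determine all exponents, but not all orders of growth.

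## 12 Conclusions

Under cyclic reuse, the smallest attack on a breakable protocol eventually has size affine in the pool size. Under random reuse, a lifetime that is not $\Omega(k)$ follows a multicollision birthday law, determined by one integer. From the pool size upwards, regularity is the only restriction on constructible orders of growth. Irrational exponents, uncomputable exponents and lifetimes without an exponent all appear with two nonces per session, and none appears with one.
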